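# On the Speed of the Iterative Proportional Fitting Procedure: Ridge Fits and Two-Sided $L_1$-Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iterative Proportional Fitting (IPF) procedure scales a nonnegative matrix towards positive row and column marginals with equal totals. The limit of its $L_1$-error is known to obey a max-flow min-cut formula. We determine the average error over the first $T$ steps, for every input and every $T$, up to logarithmic factors. It is comparable to the error of a ridge fit, the solution of a single convex problem built from the row-fitted input, in which deviations from the marginals are penalized with weight $T$. Zero weights are admitted, and no biproportional fit need exist. The upper bound loses the logarithm of the reciprocal relative error, and the lower bound loses the logarithm of the initial column imbalance. Neither loss can be avoided. For entropic mass transportation with nonnegative costs, error $\varepsilon$ is reached within $O(\bar\varphi\,\varepsilon^{-1}\log(2/\varepsilon))$ steps, where $\bar\varphi$ is the mean regularized cost rather than the largest one. Integrable nonnegative costs on arbitrary probability spaces give the rate $O(T^{-1}\log T)$. With added terms for rounding, the upper bound also holds along the odd steps of the discrete Alternating Scaling algorithm.

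*AMS subject classification.* 62H17; 65F35; 49Q22.

*Key words and phrases.* Biproportional fitting, matrix scaling, Sinkhorn algorithm, ridge penalty, weak-type inequality, alternating scaling algorithm.

## 1. Introduction

We describe the course of the $L_1$-error of the IPF procedure in terms of the input data. Let $A=((a_{ij}))$ be a nonnegative $k\times\ell$ *weight matrix* without zero rows or columns. Let the *marginals* $r=(r_1,\dots,r_k)$ and $s=(s_1,\dots,s_\ell)$ be positive, with common total $h$. The procedure generates matrices $A(1),A(2),\dots$, scaling rows to the sums $r_i$ in odd steps and columns to the sums $s_j$ in even steps. Its *$L_1$-error* and its *average error* are

$$f(t)=\frac12\sum_i|a_{i+}(t)-r_i|+\frac12\sum_j|a_{+j}(t)-s_j|,\qquad \bar f(T)=\frac1T\sum_{t=1}^Tf(t).$$

Pukelsheim and Simeone (2009, Lemma 1 and Theorem 3) show that $f(t)$ is nonincreasing, with limit

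$$\lambda=\max_{I\subseteq\{1,\dots,k\}}\big(r_I-s_{J_A(I)}\big).\tag{1}$$

Here $J_A(I)$ collects the columns having a positive weight in some row of $I$. Formula (1) tells where the error ends up, but not how large it is after a given number of steps.

For $T>0$ there is exactly one matrix $b_{ij}=a_{ij}e^{-u_i-v_j}$ with

$$b_{i+}=r_i\Big(1+\frac{u_i}T\Big),\qquad b_{+j}=s_j\Big(1+\frac{v_j}T\Big).\tag{2}$$

We call it the *ridge fit*, and denote its $L_1$-error by $g(T)$. It is defined without reference to any iteration, and $g(T)$ tends to $\lambda$ as $T$ grows.

Suppose that $A$ has fitted rows. This is arranged by passing from $A$ to $A(1)$, which changes none of the iterates. Our main result, Theorem 3, says that for all $T=1,2,\dots$

$$\frac{g(T)}{3+\Lambda}\;\le\;\bar f(T)\;\le\;224\,g(T)\Big(1+\log\frac h{g(T)}\Big),$$

where $\Lambda=\max_j|\log(a_{+j}(1)/s_j)|$. The size of the matrix, its zero pattern and its smallest weight enter only through $g$ and $\Lambda$. Examples show that both inequalities are sharp up to absolute constants.

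The substance lies in the upper bound. It says that the procedure competes with *every* scaling of $A$. A competitor is charged its own error, plus $1/T$ times the $L_1$-norm of the logarithms of its divisors.

### 1.1. The literature on the speed of the IPF procedure

Let $h=1$. One group of results controls a relative entropy and converts it into an $L_1$-bound by Pinsker's inequality. The number of steps to reach error $\varepsilon$ then comes out as $\varepsilon^{-2}$ times an entropy; see Altschuler, Weed and Rigollet (2017), Chakrabarty and Khanna (2021), and Léger (2021).

A second group achieves the order $\varepsilon^{-1}$. The constant of Dvurechensky, Gasnikov and Kroshnin (2018) is the range of the logarithms of the divisors, which in transportation problems is bounded through the largest cost. Ghosal and Nutz (2022) admit unbounded costs under exponential integrability conditions. Wang (2026a, 2026b) obtains the rates $t^{-1}\log t$ and $t^{-1}$ for a fixed matrix whose fit exists only as a limit. For merely integrable costs Brannan and Gerolin (2027) prove convergence without a rate. The best exponent that we know of for the marginal error in that setting is the $t^{-1/2}$ of the entropy method.

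A third group proves geometric decay. Franklin and Lorenz (1989) assume positive weights. He (2026a) replaces the largest cost by a bound on the bulk of each row and column, with a constant exponential in that bound. He (2026b) uses the spectral gap of the fit together with the largest log-divisor. These results complement ours, since an average error cannot decay faster than $1/T$.

The lower bounds in this literature concern specially constructed matrices, or the asymptotic regime. We know of no earlier two-sided estimate of the $L_1$-error that holds for each input at each finite time. The mean-cost bound of Theorem 5 also appears to be new.

### 1.2. The literature on penalized marginals

Ridge penalties on marginal constraints are used in survey weighting (Bardsley and Chambers 1984), and general penalties define unbalanced mass transportation (Chizat, Peyré, Schmitzer and Vialard 2018). Gietl and Reffel (2013) prove that the IPF sequence has at most two accumulation points. Baradat and Ventre (2022) relate these points to entropy penalties of infinite weight.

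That stopping early resembles penalizing is a familiar idea. See Brézis (1973) for monotone evolutions in Hilbert space, and Ali, Kolter and Tibshirani (2019) for least squares. Those comparisons are made in quadratic norms.

We borrow several tools. The sign argument in Lemma 1 is the usual proof of $L_1$-accretivity, as in Bénilan and Crandall (1991). Lemma 2 combines the telescoping sum of Csiszár (1975) with the shrinking step of Altschuler, Weed and Rigollet (2017). Lemma 4 uses the observation of Pukelsheim and Simeone (2009) that the $L_1$-distance between a column and a multiple of it can be read off from the two column sums.

### 1.3. Section overview

Section 2 shows that ridge fits trade error against the size of the divisors almost optimally. Section 3 recalls the IPF procedure and admits inexact steps. Section 4 pursues the procedure by a *shadow* of bounded speed, and so counts how often columns are underweighted (Theorem 1).

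Section 5 derives the upper bound (Theorem 2), the two-sided estimate (Theorem 3), and bounds for single steps (Theorem 4). Section 6 treats mass transportation (Theorem 5). Section 7 treats the discrete Alternating Scaling (AS) algorithm (Theorem 6).

### 1.4. Notation

A subscript $+$ indicates summation, and $s_J=\sum_{j\in J}s_j$. We write $x^+=\max\{x,0\}$, $\operatorname{sgn}0=0$, and $\kappa(x)=x-1-\log x\ge0$ for $x>0$. For $x\ge0$ we set

$$\psi(x)=\int_0^1\min\Big\{h,\frac x\theta\Big\}\,d\theta .$$

Thus $\psi(x)=x(1+\log(h/x))$ for $0<x\le h$. The function $\psi$ is continuous, nondecreasing and concave, with $\psi(0)=0$. In particular $\psi(Mx)\le M\psi(x)$ for $M\ge1$.

## 2. Ridge Fits

For *log-divisors* $u\in\mathbb R^k$ and $v\in\mathbb R^\ell$, let $A[u,v]$ be the matrix with entries $a_{ij}e^{-u_i-v_j}$. Its $L_1$-error is denoted by $\delta(u,v)$. We define the *effort* and the *potential* by

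$$R(u,v)=\sum_ir_i|u_i|+\sum_js_j|v_j|,\qquad F(u,v)=\sum_{i,j}a_{ij}e^{-u_i-v_j}+\sum_ir_iu_i+\sum_js_jv_j .$$

The potential is convex. Its partial derivatives are the marginals minus the row and column sums of $A[u,v]$.

The strongly convex function

$$F(u,v)+\frac1{2T}\Big(\sum_ir_iu_i^2+\sum_js_jv_j^2\Big)$$

has a unique stationary point $(\hat u,\hat v)$, and stationarity is expressed by (2). Hence the ridge fit $B=A[\hat u,\hat v]$ exists and is unique. From (2) we get

$$\delta(\hat u,\hat v)=g(T),\qquad R(\hat u,\hat v)=2T\,g(T).\tag{3}$$

**Lemma 1 (Comparison).** *For every $T>0$,*

$$g(T)\le\inf_{u,v}\Big(\delta(u,v)+\frac{R(u,v)}T\Big)\le3\,g(T).$$

*Moreover, $\lim_{T\to\infty}g(T)=\lambda$.*

**Proof.** The second inequality follows from (3). For the first, let $D=A[u,v]$, $\alpha_i=\operatorname{sgn}(\hat u_i-u_i)$ and $\beta_j=\operatorname{sgn}(\hat v_j-v_j)$. If $\alpha_i+\beta_j>0$, then both differences are nonnegative, so that $b_{ij}\le d_{ij}$. The opposite case is symmetric. Hence $(b_{ij}-d_{ij})(\alpha_i+\beta_j)\le0$ in every cell. Summation gives

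$$\sum_i(b_{i+}-r_i)\alpha_i+\sum_j(b_{+j}-s_j)\beta_j\le\sum_i(d_{i+}-r_i)\alpha_i+\sum_j(d_{+j}-s_j)\beta_j\le2\delta(u,v).$$

We insert (2) and use $x\operatorname{sgn}(x-y)\ge|x|-2|y|$. The left side is then at least $2g(T)-2R(u,v)/T$, which proves the first inequality.

Taking $D=A(t)$ yields $\limsup_Tg(T)\le f(t)$ for every $t$, and so $\limsup_Tg(T)\le\lambda$ by (1). Conversely, fix a row subset $I$. Now let $\alpha_i=-1$ on $I$ and $\beta_j=1$ on $J_A(I)$, with the opposite signs elsewhere. Then $b_{ij}(\alpha_i+\beta_j)\ge0$ in every cell, whence

$$2g(T)\ge\sum_i(b_{i+}-r_i)\alpha_i+\sum_j(b_{+j}-s_j)\beta_j\ge2\big(r_I-s_{J_A(I)}\big).\qquad\square$$

## 3. The IPF Procedure and Its Inexact Variants

A *fitting sequence* $A(0),A(1),\dots,A(2n)$ starts from $A(0)=A$ and proceeds as follows.

- For even $t$, rows are rescaled: $a_{ij}(t+1)=a_{ij}(t)/\rho_i(t)$, with $\rho_i(t)>0$.
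- For odd $t$, columns are rescaled: $a_{ij}(t+1)=a_{ij}(t)/\sigma_j(t)$, with $\sigma_j(t)>0$.

Accumulating the logarithms of the divisors, we write $A(t)=A[\xi(t),\eta(t)]$. Note that $\eta(1)=0$. The sequence has *tolerance* $\omega\ge0$ when

$$\sum_i\max_{t\text{ odd}}|a_{i+}(t)-r_i|\le\omega,\qquad\sum_j\max_{t\ge2\text{ even}}|a_{+j}(t)-s_j|\le\omega .$$

The IPF procedure is the case $\omega=0$. Positive tolerances are needed only in Section 7.

For the IPF procedure and odd $t$ we have $\sigma_j(t)=a_{+j}(t)/s_j$ and $a_{++}(t)=h$. Therefore

$$f(t)=\sum_js_j\big(1-\sigma_j(t)\big)^+=\sum_js_j\big(\sigma_j(t)-1\big)^+.\tag{4}$$

The same holds for even $t\ge2$, with $r_i$ and $\rho_i(t)$. For $t\ge1$, each divisor calculated from $A(t+1)$ is a weighted mean of the reciprocals of the divisors calculated from $A(t)$; compare Lemma 2 of Pukelsheim and Simeone (2009). With $\Lambda=\max_j|\log\sigma_j(1)|$, it follows that

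$$\text{all IPF divisors calculated from }A(1),A(2),\dots\text{ lie in }[e^{-\Lambda},e^{\Lambda}].\tag{5}$$

Until the end of Section 4 we assume $a_{++}\le h$ and fix a fitting sequence with tolerance $\omega$. We also fix an arbitrary *competitor* $D=A[u^\circ,v^\circ]$, and abbreviate

$$\delta=\delta(u^\circ,v^\circ),\qquad R=R(u^\circ,v^\circ),\qquad\Delta=\delta+3\omega .$$

**Lemma 2 (Telescoping).** *There is a nonnegative matrix $C$ with the following properties.*

(i) *We have $c_{+j}\le\min\{s_j,a_{+j}(t+1)\}$ for all $j$ and all odd $t$, and $a_{++}(t)-c_{++}\le\Delta$ for all $t$.*

(ii) *The quantities*

$$E(t)=\sum_j\Big(c_{+j}\,\kappa\big(\sigma_j(t)\big)+\big(a_{+j}(t+1)-c_{+j}\big)\sigma_j(t)\Big)$$

*satisfy $E(1)+E(3)+\dots+E(2n-1)\le R+(2n+1)\Delta$.*

**Proof.** (i) Let $r_i^-$ be the least of $r_i$ and the sums $a_{i+}(t)$ with $t$ odd. Let $s_j^-$ be the least of $s_j$ and the sums $a_{+j}(t)$ with $t\ge2$ even. Shrink every row of $D$ whose sum exceeds $r_i^-$ to that sum. Then treat the columns likewise. The result $C\le D$ has $c_{i+}\le r_i^-$ and $c_{+j}\le s_j^-$. The mass removed is at most

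$$\sum_i(d_{i+}-r_i)^++\sum_j(d_{+j}-s_j)^++2\omega=\delta+d_{++}-h+2\omega .$$

Thus $c_{++}\ge h-\delta-2\omega$, while $a_{++}(t)\le h+\omega$ for all $t\ge0$.

(ii) For even $t\ge0$ define $E(t)$ in the same way from the rows and their divisors. All $E(t)$ are nonnegative. With sums of logarithms restricted to the cells where $c_{ij}>0$, we have for either parity

$$E(t)=a_{++}(t)-c_{++}+\sum_{i,j}c_{ij}\log\frac{a_{ij}(t+1)}{a_{ij}(t)} .$$

We sum over $t$ and use $C\le D$ to get

$$\sum_{t=0}^{2n-1}E(t)\le2n\Delta+\sum_{i,j}c_{ij}\log\frac{a_{ij}(2n)}{c_{ij}}+\sum_{i,j}c_{ij}\log\frac{d_{ij}}{a_{ij}} .$$

Since $\log x\le x-1$, the first sum on the right is at most $a_{++}(2n)-c_{++}\le\Delta$. The second equals $-\sum_ic_{i+}u_i^\circ-\sum_jc_{+j}v_j^\circ\le R$. $\square$

## 4. The Shadow

Fix a *speed limit* $\gamma\in(0,1/2]$, and set

$$Q=\big[-\log(1+\gamma),\,-\log(1-\gamma)\big]\subseteq\big[-\gamma,\tfrac32\gamma\big].$$

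The *shadow* is a pair of log-divisors $(u,v)$ that starts at the competitor $(u^\circ,v^\circ)$ and pursues the fitting sequence. For each odd $t$ it moves from $(u,v)$ to $(u+p,v+q)$, where

- $p_i$ is the point of $[-\gamma,\gamma]$ nearest to $\xi_i(t)-u_i$;
- $q_j$ is the point of $Q$ nearest to $z_j=\eta_j(t+1)-v_j$.

The columns in which the shadow fails to catch up form the set $X(t)=\{j\mid z_j\notin Q\}$.

The idea is that each such failure forces the potential of the shadow down by an amount of order $\gamma^2s_j$, up to terms whose sum Lemma 2 controls. But the shadow starts where the gradient of $F$ has $L_1$-norm $2\delta$, and it moves slowly. So it has little potential to lose, and failures must be rare.

We begin with an inequality between real numbers.

**Lemma 3 (Single Column).** *Let $z\in\mathbb R$ and $\sigma>0$. Let $q$ be the point of $Q$ nearest to $z$, and put $\beta=1-e^{-q}$ and*

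$$\Theta(z,\sigma)=\gamma|e^z-\sigma|+q-\beta e^z .$$

*Then $|\beta|\le\gamma$, and*

$$\Theta(z,\sigma)+\tfrac25\gamma^2\,\mathbf 1_{\{z\notin Q\}}\le\gamma\min\Big\{|z-\log\sigma|-|z-q|+\kappa(\sigma),\ \sigma+2\Big\}.$$

**Proof.** I. The endpoints of $Q$ correspond to $\beta=-\gamma$ and $\beta=\gamma$. The numbers $z$, $q$ and $\beta$ have the same sign, and either $z=q$ or $|\beta|=\gamma$. Hence

$$\beta(1-e^z)=-\gamma|e^z-1|+(\gamma-|\beta|)\,|e^q-1| .$$

Direct calculation gives $|\beta|\,|e^q-1|-q+\beta=\kappa(e^q)$ and $|e^q-1|=|q|+\kappa(e^q)\operatorname{sgn}q$. Together these identities yield

$$\Theta(z,\sigma)+(1-\gamma\operatorname{sgn}q)\,\kappa(e^q)=\gamma\Big(|e^z-\sigma|-|e^z-1|+|q|\Big).\tag{6}$$

II. The second term on the left of (6) is nonnegative. If $z\notin Q$, then $q$ is an endpoint of $Q$. The term then equals $\int_0^\gamma-\log(1-x)\,dx$ or $\int_0^\gamma\log(1+x)\,dx$. Either integral is at least $\gamma^2/2-\gamma^3/6\ge\frac25\gamma^2$.

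III. The bracket on the right of (6) is at most $|\sigma-1|+\log2\le\sigma+2$. For the other bound we write

$$|e^z-\sigma|-|e^z-1|=\int_0^{\log\sigma}\operatorname{sgn}(x-z)\,e^x\,dx,\qquad|z-\log\sigma|-|z|=\int_0^{\log\sigma}\operatorname{sgn}(x-z)\,dx .$$

The two integrals differ by at most $\int_0^{\log\sigma}(e^x-1)\,dx=\kappa(\sigma)$. It remains to note that $|z|-|q|=|z-q|$. $\square$

The next lemma splits the change of potential into contributions from single columns.

**Lemma 4 (Decoupling).** *For every odd $t$, the move of the shadow satisfies*

$$F(u+p,v+q)-F(u,v)\le\sum_ja_{+j}(t+1)\,\Theta\big(z_j,\sigma_j(t)\big)+\tfrac52\gamma\omega .$$

**Proof.** Let $W=A[u+p,v]$ and $\beta_j=1-e^{-q_j}$. Convexity and direct calculation give, respectively,

$$F(u+p,v)-F(u,v)\le\sum_i(r_i-w_{i+})p_i,$$

$$F(u+p,v+q)-F(u+p,v)=\sum_j(s_jq_j-w_{+j}\beta_j).$$

Replacing $r_i$ by $a_{i+}(t)$ and $s_j$ by $a_{+j}(t+1)$ costs at most $\gamma\omega+\frac32\gamma\omega$. It remains to bound

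$$\sum_{i,j}a_{ij}(t)p_i+\sum_ja_{+j}(t+1)q_j-\sum_{i,j}w_{ij}(p_i+\beta_j).\tag{7}$$

We compare $W$ with the hybrid matrix $M=A[\xi(t),v]$, which takes its row divisors from the fitting sequence and its column divisors from the shadow. If $w_{ij}>m_{ij}$, then $\xi_i(t)>u_i+p_i$. This forces $p_i=\gamma$, and so $p_i+\beta_j\ge0$. Likewise $w_{ij}<m_{ij}$ forces $p_i+\beta_j\le0$. Hence (7) does not decrease when $W$ is replaced by $M$, and is at most

$$\sum_{i,j}\big(a_{ij}(t)-m_{ij}\big)p_i+\sum_j\big(a_{+j}(t+1)q_j-m_{+j}\beta_j\big).$$

The matrices $A(t)$ and $M$ have proportional columns. Thus the first sum is at most

$$\gamma\sum_{i,j}|a_{ij}(t)-m_{ij}|=\gamma\sum_j|a_{+j}(t)-m_{+j}| .$$

The assertion follows on inserting $a_{+j}(t)=a_{+j}(t+1)\sigma_j(t)$ and $m_{+j}=a_{+j}(t+1)e^{z_j}$. $\square$

For odd $t$, let $J(t,\theta)=\{j\mid\sigma_j(t)<1-\theta\}$. In the IPF procedure these are the columns that fall short of their marginals by more than the fraction $\theta$. The point of the next theorem is the power $\theta^{-1}$. An entropy bound combined with Chebyshev's inequality would give $\theta^{-2}$.

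**Theorem 1 (Counting).** *Let $a_{++}\le h$. For every fitting sequence with tolerance $\omega$, every competitor with error $\delta$ and effort $R$, and every $\theta>0$,*

$$\sum_{t=1,3,\dots,2n-1}s_{J(t,\theta)}\le\frac{22R+80n(\delta+3\omega)}\theta .$$

**Proof.** For $\theta\ge1$ the left side vanishes. Let $\theta<1$ and $\gamma=\theta/2$.

I. For the move at time $t$, let $y_j(t)=\eta_j(t)-v_j=z_j-\log\sigma_j(t)$ be the gap in column $j$ before the move. The gap passed on to the next move is $y_j(t+2)=z_j-q_j$. It is nonzero exactly when $j\in X(t)$. Initially $y_j(1)=-v_j^\circ$.

In Lemma 4 we split the weight $a_{+j}(t+1)$ into the nonnegative parts $c_{+j}$ and $a_{+j}(t+1)-c_{+j}$. To the first part we apply the first bound of Lemma 3, and to the second part the second bound. The second parts add up to at most $\Delta$. Also $\sum_{j\in X(t)}a_{+j}(t+1)\ge s_{X(t)}-\omega$, and $\frac52+\frac25\gamma\le3$. This gives

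$$F(u+p,v+q)-F(u,v)+\tfrac25\gamma^2s_{X(t)}\le\gamma\Big(\sum_jc_{+j}\big(|y_j(t)|-|y_j(t+2)|\big)+E(t)+2\Delta+3\omega\Big).$$

II. We sum over the $n$ moves. No coordinate of the shadow travels further than $\frac32n\gamma$. By the gradient inequality at $(u^\circ,v^\circ)$, the total change of $F$ is therefore at least $-3n\gamma\delta$. The gap terms telescope to at most $\sum_jc_{+j}|v_j^\circ|\le R$. With Lemma 2(ii) we obtain

$$\tfrac25\gamma\sum_ts_{X(t)}\le3n\delta+R+\big(R+(2n+1)\Delta\big)+2n\Delta+3n\omega\le2R+8n\Delta .$$

Hence $\sum_ts_{X(t)}\le(5R+20n\Delta)/\gamma$.

III. Let $j\in J(t,\theta)\setminus X(t)$. Then $z_j\ge-\gamma$ and $-\log\sigma_j(t)>2\gamma$, so that $y_j(t)>\gamma$. For $t\ge3$ this implies $j\in X(t-2)$. For $t=1$ it implies $|v_j^\circ|>\gamma$, and the marginals of such columns add up to at most $R/\gamma$. Altogether

$$\sum_ts_{J(t,\theta)}\le2\sum_ts_{X(t)}+\frac R\gamma\le\frac{11R+40n\Delta}\gamma .\qquad\square$$

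We have $s_{J(t,\theta)}\le h$ and $\int_0^1s_{J(t,\theta)}\,d\theta=\sum_js_j(1-\sigma_j(t))^+$. Integration over $\theta$ therefore turns Theorem 1 into

$$\frac1n\sum_{t=1,3,\dots,2n-1}\ \sum_js_j\big(1-\sigma_j(t)\big)^+\le\psi\Big(\frac{22R}n+80\delta+240\omega\Big).\tag{8}$$

## 5. The Course of the $L_1$-Error

We return to the IPF procedure.

**Theorem 2 (Competition).** *Let $a_{++}\le h$. For all log-divisors $(u,v)$ and all integers $T\ge1$, the number $Z=80\,\delta(u,v)+44\,R(u,v)/T$ satisfies*

$$f(T)\le\psi(Z),\qquad\bar f(T)\le\tfrac43\psi(Z),\qquad f(T)\le2Z\log\frac{2h}{s_{\min}} .$$

**Proof.** Let $n=\lceil T/2\rceil$. By (4) and (8), the mean of $f(1),f(3),\dots,f(2n-1)$ is at most $\psi(Z)$. Since $f$ is nonincreasing, this gives the first bound, and the second for $T=1$. For $T\ge2$ it gives $\bar f(T)\le(2n/T)\psi(Z)\le\frac43\psi(Z)$.

For the third bound let $\varepsilon=f(T)>0$. Every odd $t\le T$ has

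$$\sum_js_j\min\Big\{\big(1-\sigma_j(t)\big)^+,\frac\varepsilon{s_{\min}}\Big\}\ge\varepsilon .$$

Indeed, either the sum equals $f(t)$, or one of its terms is at least $\varepsilon$. We average over $t$ and apply Theorem 1. Splitting the resulting integral at $\theta=\varepsilon/(2h)$ yields

$$\varepsilon\le\int_0^{\varepsilon/s_{\min}}\min\Big\{h,\frac Z\theta\Big\}\,d\theta\le\frac\varepsilon2+Z\log\frac{2h}{s_{\min}} .\qquad\square$$

Theorem 2 limits what other scaling methods can gain. Consider any method that starts from $A$ and whose every step has an effort of at most $M$ times its current error. Let $\bar\delta$ be the average error of its first $T$ matrices. One of these has error at most $\bar\delta$ and effort at most $MT\bar\delta$. Hence $\bar f(T)\le107(1+M)\psi(\bar\delta)$. For fixed $M$, no such method improves on the average error of the IPF procedure by more than a logarithmic factor, on any input.

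We now come to the main result.

**Theorem 3 (Equivalence).** *Suppose $A$ has row sums $r_i$, and let $\Lambda=\max_j|\log(a_{+j}/s_j)|$. Then, for all integers $T\ge1$,*

$$\frac{g(T)}{3+\Lambda}\le\bar f(T)\le224\,g(T)\Big(1+\log\frac h{g(T)}\Big),$$

*where the right side is read as zero if $g(T)=0$.*

**Proof.** I. We enter the ridge fit into Theorem 2. By (3) we get $Z=168g(T)$, and so $\bar f(T)\le224\,\psi(g(T))$. Lemma 1 with $(u,v)=(0,0)$ shows that $g(T)\le f(1)\le h$. Hence $\psi(g(T))$ has the form stated.

II. For $x\ge e^{-\Lambda}$ we have

$$|\log x|\le(x-1)^++(1+\Lambda)(1-x)^+,$$

because $\log x\le x-1$, and because $y\le(1+y)(1-e^{-y})$ for $y\ge0$. By (4) and (5), the step from $A(t)$ to $A(t+1)$ thus has an effort of at most $(2+\Lambda)f(t)$. Since $A(1)=A$, the matrix $A(T)$ is a competitor with error $f(T)$ and effort at most $(2+\Lambda)T\bar f(T)$. Lemma 1 gives

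$$g(MT)\le f(T)+\frac{2+\Lambda}M\,\bar f(T)\qquad\text{for all }M>0.\tag{9}$$

We take $M=1$ and use $f(T)\le\bar f(T)$. $\square$

If $A(3)$ is taken as the input, then $\Lambda\le\log(h/\min\{r_{\min},s_{\min}\})$, whatever the weights. This is because $\sigma_j(3)\le h/s_{\min}$ and $\sigma_j(3)\ge1/\rho_{\max}(2)\ge r_{\min}/h$. For doubly stochastic $k\times k$ problems the bound reads $\Lambda\le\log k$.

Ridge fits also control single steps. For $0<\theta<1$, let $\tau(\theta)$ be the least integer $T\ge1$ with $f(T)\le\theta f(1)$. Let $\tau^*(\theta)$ be the least one with $g(T)\le\theta f(1)$. Either may be infinite.

**Theorem 4 (Single Steps).** *Suppose $A$ has row sums $r_i$, and let $L=336\log(2h/s_{\min})$.*

(i) *For all integers $T\ge1$ and all $M>0$,*

$$g(MT)-\frac{224(2+\Lambda)}M\,\psi\big(g(T)\big)\le f(T)\le L\,g(T).$$

(ii) *For $0<\theta<1/2$,*

$$\frac\theta{2+\Lambda}\big(\tau^*(2\theta)-1\big)\le\tau(\theta)\le\tau^*(\theta/L).$$

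**Proof.** The upper bound in (i) is the third bound of Theorem 2 with $Z=168g(T)$. It implies the upper bound in (ii). The lower bound in (i) combines (9) with Theorem 3.

If $T=\tau(\theta)$ is finite, then (9) and $\bar f(T)\le f(1)$ give $g(MT)\le2\theta f(1)$ for all $M\ge(2+\Lambda)/\theta$. Hence $\tau^*(2\theta)\le\lceil(2+\Lambda)T/\theta\rceil$. $\square$

Any odd iterate may serve as a new input. Part (ii) therefore applies in every phase of the procedure, including a phase of geometric decay.

Two examples show that neither logarithm in Theorem 3 can be removed.

**Example 1.** Let all marginals of a $2\times2$ problem equal $1/2$. For an integer $\Lambda\ge2$, put $a_{i1}=e^{-\Lambda}/4$ and $a_{i2}=1/2-a_{i1}$. The matrix has rank one, whence $f(2)=0$. For $T=\Lambda$ we get $\bar f(T)\le1/(2\Lambda)$.

Assume $g(T)\le1/8$. Then the ridge fit has $b_{+1}/b_{+2}\ge1/2$. On the other hand (3) gives $|\hat v_1|+|\hat v_2|\le\Lambda/2$, so that $b_{+1}/b_{+2}\le e^{-\Lambda+\Lambda/2}<1/2$. This contradiction proves $g(T)>1/8$, and

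$$\bar f(T)\le4\,g(T)/\Lambda .$$

Since $f(T)=0$, the example also shows that the lower bound in Theorem 3 needs the average.

**Example 2.** Fix $m\ge1$ and $h=1$. Define probabilities $\pi_n$ by $\pi_0+\dots+\pi_n=100^{n-m}$, for $n=0,\dots,m$. The columns are the binary words of length $m$, with $s_j=2^{-m}$. The rows are the binary words of lengths $n=0,\dots,m$, with $r_i=\pi_n2^{-n}$. Put $d_{ij}=\pi_n2^{-m}$ if $i$ is a prefix of $j$, and $d_{ij}=0$ otherwise. Then $D$ matches all marginals.

Let $G_n$ average a vector over the words that share a prefix of length $n$. For a positive vector $w$, the matrix $D(w)$ with entries $d_{ij}w_j/(G_nw)_j$ has fitted rows; here $n$ is the length of $i$. Its column divisors are $w_j/(\Gamma w)_j$, where

$$\frac1{(\Gamma w)_j}=\sum_n\frac{\pi_n}{(G_nw)_j} .$$

Two IPF steps carry $D(w)$ to $D(\Gamma w)$.

Let $\alpha=10^{-3}200^{-m}$, and let $x$ equal $\alpha$ in one column and zero elsewhere. We take $w=1+x$ and $A=D(w)$. In the norm $\|y\|=\sum_js_j|y_j|$ we have $\|x\|=\alpha2^{-m}$, and $\|G_nx-G_{n-1}x\|=\|x\|$ for $n=1,\dots,m$.

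Put $P=\sum_n\pi_nG_n$. On $[1,1+\alpha]$, harmonic and arithmetic means differ by at most $\alpha^2$. Hence $\Gamma^Nw$ and $1+P^Nx$ differ by at most $N\alpha^2$ in every entry.

Since $G_nG_{n'}=G_{\min\{n,n'\}}$, the power $P^N$ mixes the $G_n$ according to the law of the minimum of $N$ independent draws from $\pi$. For $N_n=10\cdot100^{m-n}$ draws, the minimum differs from $n$ with probability at most $0.1+e^{-10}<0.11$. Also $N_n\alpha^2\le0.01\|x\|$. Therefore

$$\|\Gamma^{N_n}w-1-G_nx\|\le0.23\|x\| .$$

It follows that the path $w,\Gamma w,\dots,\Gamma^{N_0}w$ has length at least $m\|x\|/2$. As $f(2N+1)\ge\frac14\|\Gamma^Nw-\Gamma^{N+1}w\|$, the choice $T=2N_0$ gives $\bar f(T)\ge m\|x\|/(8T)$.

The competitor $D$ has error zero and effort at most $2\|x\|$. By Lemma 1, $g(T)\le2\|x\|/T=10^{-4}\,40000^{-m}$, and so $\psi(g(T))\le42m\|x\|/T$. We arrive at

$$\bar f(T)\ge\frac1{336}\,g(T)\Big(1+\log\frac h{g(T)}\Big),$$

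where the logarithm tends to infinity with $m$.

One question remains open. When $\lambda>0$, the upper bound of Theorem 3 tends to $224\,\psi(\lambda)$ rather than to $\lambda$, so it does not contain (1) as a special case. We do not know whether the factor on the competitor's error in Theorem 2 can be brought close to one, at the price of further logarithms on its effort.

## 6. Mass Transportation

Let $\mu$ and $\nu$ be probability measures on arbitrary measurable spaces. Let $\varphi\ge0$ be a measurable cost on the product space, already divided by the regularization parameter. Assume that the *mean cost*

$$\bar\varphi=\int\varphi\,d(\mu\otimes\nu)$$

is finite. The IPF procedure starts from the density $e^{-\varphi}$ with respect to $\mu\otimes\nu$. It alternately divides the current density by its $\nu$-integral and by its $\mu$-integral. The error $f(t)$ is half the sum of the $L_1$-distances of the two marginal densities from the constant one. On finite spaces this is the matrix problem with $h=1$ and $a_{ij}=r_is_je^{-\varphi_{ij}}$.

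**Theorem 5 (Mean Cost).** *For every integrable cost $\varphi\ge0$ and every integer $T\ge1$ we have, with $h=1$,*

$$f(T)\le\psi\Big(\frac{176\,\bar\varphi}T\Big).$$

*In particular $f(T)=O(T^{-1}\log T)$. For $0<\varepsilon<1$ we have $f(T)\le\varepsilon$ as soon as $T\ge352\,\bar\varphi\,\varepsilon^{-1}\log(2/\varepsilon)$.*

**Proof.** I. Consider the matrix case. All weights are positive, so there is a scaling $D=A[u,v]$ with error zero (Pukelsheim and Simeone 2009, Section 6). We bound its effort by a standard use of Jensen's inequality, as in Nutz and Wiesel (2022).

The means $\bar u=\sum_ir_iu_i$ and $\bar v=\sum_js_jv_j$ satisfy

$$\bar u+\bar v=\sum_{i,j}d_{ij}\log\frac{a_{ij}}{d_{ij}}\le a_{++}-1\le0 .$$

Shifting a constant between $u$ and $v$, we may assume $\bar u=\bar v\le0$. Row $i$ is fitted, which means $e^{u_i}=\sum_js_je^{-\varphi_{ij}-v_j}$. Jensen's inequality gives $u_i\ge-\sum_js_j\varphi_{ij}$. Hence

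$$\sum_ir_i|u_i|=\bar u+2\sum_ir_i(-u_i)^+\le2\bar\varphi .$$

The same bound holds for $v$. Thus $R(u,v)\le4\bar\varphi$, and Theorem 2 applies with $Z\le176\bar\varphi/T$.

II. In general, choose nonnegative costs $\varphi_N\to\varphi$ in $L_1(\mu\otimes\nu)$, each constant on the rectangles of a product of finite partitions. For $\varphi_N$ the procedure is a matrix procedure. The initial densities converge in $L_1$, because $|e^{-\varphi_N}-e^{-\varphi}|\le|\varphi_N-\varphi|$.

If the densities at step $t$ converge in $L_1$, then so do their marginal densities, whose limits are positive almost everywhere. The densities at step $t+1$ then converge in measure. Being probability densities, as is their limit, they converge in $L_1$ by Scheffé's lemma. So the bound of part I passes to the limit for each fixed $T$.

III. Splitting the integral that defines $\psi$ at $\theta=\varepsilon/2$ gives $\psi(x)\le\varepsilon/2+x\log(2/\varepsilon)$. This yields the number of steps. $\square$

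The theorem covers the quadratic cost whenever both marginals have finite second moments. Its step count is optimal up to the logarithm.

**Example 3.** Let $0<\varepsilon\le1/6$, $r=(3\varepsilon,1-3\varepsilon)$ and $s=(\varepsilon,1-\varepsilon)$. Let $\varphi_{12}=N\ge2\log(1/\varepsilon)$, and let the other costs vanish. Then $2\varepsilon N\le\bar\varphi\le3\varepsilon N$.

After the first step we have $a_{12}(1)\le3e^{-N}$ and $\Lambda\le\log4$. By (5), $a_{12}(t)\le3e^{-N}4^{t-1}<\varepsilon$ for $t\le N/3$. Comparing the first row with the first column gives $f(t)\ge2\varepsilon-a_{12}(t)$. Hence

$$f(t)>\varepsilon\qquad\text{for all }t\le\frac{\bar\varphi}{9\varepsilon} .$$

Here the largest cost is $N$, and the entropy of the fit relative to $A$ is at least $2\varepsilon N$. The step counts based on the largest cost and on entropy, quoted in Section 1.1, are thus both of order at least $\bar\varphi/\varepsilon^2$.

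## 7. The AS Algorithm

Let the marginals be integers. The AS algorithm for biproportional apportionment alternately rescales rows and columns, and rounds the scaled matrix $A(t)$ to an integer matrix $N(t)$; see Oelbermann (2016). The divisors are chosen so that $N(t)$ has row sums $r_i$ for odd $t$, and column sums $s_j$ for even $t\ge2$. The $L_1$-error of $N(t)$, denoted by $f_{\rm AS}(t)$, counts the misallocated seats.

We use only two properties of the rounding: zeros are preserved, and $|n_{ij}(t)-a_{ij}(t)|\le1$. The rounding rule, the choice among admissible divisors, and the resolution of ties are otherwise arbitrary.

**Theorem 6 (Rounding).** *Suppose $A$ has row sums $r_i$, and let $\omega$ be the number of its positive weights. Every run of $2n$ steps of the AS algorithm satisfies*

$$\frac1n\sum_{t=1,3,\dots,2n-1}f_{\rm AS}(t)\le\psi\big(168\,g(2n)+240\,\omega\big)+2\omega .$$

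*The bound remains true when $g(2n)$ is replaced by $(3+\Lambda)\bar f(2n)$, where $\Lambda$ and $\bar f$ refer to the IPF procedure on the same input.*

**Proof.** Rounding changes the sum of a row or column by at most the number of its positive weights. Hence the scaled matrices form a fitting sequence with tolerance $\omega$. For odd $t$ the total of $N(t)$ is $h$, so that

$$f_{\rm AS}(t)=\sum_j\big(s_j-n_{+j}(t)\big)^+\le\sum_j\big(s_j-a_{+j}(t)\big)^++\omega .$$

Moreover,

$$a_{+j}(t)=\sigma_j(t)\,a_{+j}(t+1)\ge\min\{\sigma_j(t),1\}\,s_j-|a_{+j}(t+1)-s_j| .$$

Therefore $f_{\rm AS}(t)\le\sum_js_j(1-\sigma_j(t))^++2\omega$. We apply (8), with the ridge fit for $T=2n$ as the competitor, and use (3). The last assertion follows from Theorem 3. $\square$

The bound is informative when seats greatly outnumber positive weights. In that regime, ties cannot make the average error of the discrete algorithm exceed that of the continuous procedure by more than logarithmic factors and the terms due to rounding.
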